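# The Cost of Data Splitting in Generative Conditional Distribution Equality Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The framework of Zheng, Wang, Lan and Lin (2025) tests the equality of two conditional distributions by generating responses at one half of the target covariates and comparing the result with the other half. We show that this split can cost a polynomial factor, even with a perfect generator and the best possible two-sample test. For Gaussian responses with $\beta$-Hölder regression functions, we determine the minimax separation rate of the framework up to constants, for every $\beta\ge1$, dimension $d\ge2$ and noise level $\sigma\in[0,1]$. With a target sample of order $n$ and $d\ge3$, the framework is rate optimal if and only if $\sigma\gtrsim n^{1/4-\beta/d}$. For $d\ge5$, its rate stops improving at $n^{-\beta/d-\beta/(4\beta+d-4)}$ as the noise vanishes, and there is a phase transition at $d=4$. Generating responses at all target covariates attains the optimal rate, which is never slower than $n^{-1/4}$.

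*Keywords:* Conditional Distribution Equality Testing; Data Splitting; Generative Learning; Minimax Lower Bound; Random Design.

## 1 Introduction

Let $\mathbb D_1=\{(Y_{1,i},X_{1,i})\}_{i=1}^{n_1}$ and $\mathbb D_2=\{(Y_{2,i},X_{2,i})\}_{i=1}^{n_2}$ be independent samples from a source and a target population. We consider the problem
$$H_0:\mathbb P_{1,Y|X}=\mathbb P_{2,Y|X}\qquad\text{versus}\qquad H_1:\mathbb P_{1,Y|X}\ne\mathbb P_{2,Y|X}.\tag{1}$$
The null hypothesis is the covariate shift assumption of transfer learning, where $n_1$ is often much larger than $n_2$.

Zheng et al. (2025) reduce (1) to an unconditional problem. They learn a conditional generator from $\mathbb D_1$, use it to replace the responses in one half of $\mathbb D_2$, and pass the two halves to a two-sample test. Their Remark 2 considers generating responses at all target covariates, and sets this aside because the two datasets would be dependent. They also report that a test in their framework is minimax optimal under smoothness conditions on the densities. One might conclude that the split costs only a constant factor. We show that this conclusion fails for regression with additive Gaussian noise, the response model in most of their simulations.

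Other tests for (1) include the conformal test of Hu and Lei (2024) and the generative tests of Gao et al. (2026) and Jin et al. (2026). In particular, Gao et al. compare real and generated responses at the same covariates, in order to avoid smoothing over the covariate space. Lee et al. (2024) show that (1) is untestable without restrictions on the distributions. To our knowledge, no earlier lower bound separates shared covariates from split covariates.

With a perfect generator, the split problem becomes the comparison of two regression curves on independent random designs; see Neumeyer and Dette (2003). The shared problem becomes a one-sample problem, whose rates $n^{-2\beta/(4\beta+d)}$ and $n^{-1/4}$ at fixed noise are classical (Guerre and Lavergne, 2002; Ingster and Suslina, 2003). We know of no minimax rate for the split problem as the noise vanishes.

The closest techniques come from functional and variance estimation. Differencing responses at unusually close design points is used by Robins et al. (2008) and Shen et al. (2020). Mixtures that agree on cells holding one observation appear in Robins et al. (2009). We also recall a two-scale combination of local polynomials and close pairs for variance estimation, due to Dobriban et al. (2026). We build on these ideas, but our proofs do not rely on results from these papers.

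### 1.1 Our contributions

Put $n=n_2/4$, and define three noise levels
$$\sigma_0=n^{-\frac{\beta+1}{d}}\ \le\ \sigma_1=n^{-\frac\beta d-\frac1{4\beta+d-4}}\ \le\ \sigma_2=n^{\frac14-\frac\beta d}.$$
For $d\ge5$, the smallest detectable $L_2$ distance between the regression functions has the following order.

| Noise level | Best test with data splitting | Best test with shared covariates |
|---|---|---|
| $\sigma\ge\sigma_2$ | $(\sigma^2/n)^{2\beta/(4\beta+d)}$ | $(\sigma^2/n)^{2\beta/(4\beta+d)}$ |
| $\sigma_1\le\sigma\le\sigma_2$ | $(\sigma^2/n)^{2\beta/(4\beta+d)}$ | $\sigma n^{-1/4}$ |
| $\sigma\le\sigma_1$ | $n^{-\beta/d-\beta/(4\beta+d-4)}$ | $\sigma n^{-1/4}\vee n^{-\beta/d-1/2}$ |

Our main result is the rate with data splitting, including its different forms for $d=2,3,4$. The upper and lower bounds match with no logarithmic gap. The lower bound hides the alternative behind a random polynomial in each small cell, and rests on a sharp tail bound for interpolation at random nodes. The upper bound uses a new test based on close pairs.

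We also show that a polynomial loss occurs inside the density class of Zheng et al. (2025). Averaging bounded e-values over many splits does not remove the loss.

### 1.2 Paper organization and notation

Section 2 describes the two experiments, Section 3 constructs the test, and Section 4 states the results. Section 5 discusses their scope. All proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the Lebesgue $L_2$ norm. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\beta,d,M,c_1,c_2$ below and on the prescribed error probabilities. They never depend on $n$ or $\sigma$. All statements are for $n$ larger than such a constant.

## 2 Testing with split and with shared covariates

We work with the model
$$Y_k=g_k(X_k)+\sigma\xi_k,\qquad k=1,2,\tag{2}$$
where $\xi_k\sim N(0,1)$ is independent of $X_k\in[0,1]^d$, and $\sigma\in[0,1]$ is known. Write $\delta=g_2-g_1$ and let $n_2=4n$. At a covariate $x$, the *oracle generator* returns $g_1(x)$ plus fresh $N(0,\sigma^2)$ noise.

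* In the **split experiment**, the test receives $2n$ observations of $\mathbb D_2$, and the other $2n$ covariates with generated responses. As in Step 3 of Zheng et al. (2025), it has no other access to $\mathbb D_1$ or to the generator.
* In the **shared experiment**, the test receives $\mathbb D_2$ and one generated response $\tilde Y_{2,i}$ at each $X_{2,i}$. This is the option in their Remark 2.

### 2.1 Motivation

In the shared experiment, the differences $Y_{2,i}-\tilde Y_{2,i}$ depend on $(g_1,g_2)$ only through $\delta$. In the split experiment, $g_1$ remains a nuisance parameter, however well it was learned.

The following heuristic suggests the rate. There are about $n^2r^{d-1}dr$ pairs of covariates at distance $r$. Without noise, the gradient of $g_1$ can be recovered from the generated data with error $n^{-(\beta-1)/d}$. The effective noise in the difference of two responses at distance $r$ is therefore
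$$\nu(r)=s+\kappa r,\qquad s=\sigma\vee\sigma_0,\quad\kappa=n^{-(\beta-1)/d}.$$
The floor $\sigma_0=\kappa n^{-2/d}$ corresponds to the closest pair in the sample.

A perturbation of size $h^\beta$ can change sign on the scale $h$. When its sign is unknown, a pair at distance $r\le h$ carries information of order $h^{4\beta}/\nu(r)^4$. We thus define $h$, $J$ and $\rho$ by
$$J=n^2\int_0^h\frac{r^{d-1}}{\nu(r)^4}\,dr,\qquad h^{4\beta}J=1,\qquad\rho=h^\beta.\tag{3}$$
The solution is unique because $h^{4\beta}J$ increases in $h$. Lemma A.1 shows that
$$\rho\asymp\begin{cases}(\sigma^2/n)^{2\beta/(4\beta+d)},&\sigma\ge\sigma_1,\\[2pt] n^{-\beta/d-\beta/(4\beta+d-4)},&\sigma\le\sigma_1,\ d\ge5,\\[2pt] n^{-(\beta+1)/4}\log^{-1/4}(e\sigma_1/s),&\sigma\le\sigma_1,\ d=4,\\[2pt] s^{1-d/4}\,n^{-(\beta+1)/4},&\sigma\le\sigma_1,\ d=2,3.\end{cases}\tag{4}$$

### 2.2 The case of a learned generator

For a generator trained on $\mathbb D_1$, let
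$$\tau=n_2\sup\mathbb E_{\mathbb D_1}\mathbb E_{X'\sim\mathbb P_{2,X}}\mathrm{TV}\big(\hat{\mathbb P}_{1,Y|X=X'},\mathbb P_{1,Y|X=X'}\big),$$
where the supremum is over the model. The learned and oracle responses can be coupled so that they all agree with probability at least $1-\tau$. Every rejection probability therefore changes by at most $\tau$.

Corollary 4.1 and Assumption 3 of Zheng et al. (2025) give $\tau\to0$ in their setting. We state the theorems for the oracle generator, and they carry over to any generator with $\tau\to0$.

## 3 One specific test based on close pairs

The test below works in the split experiment. Its tuning constants $A_0,A\ge1$ are chosen in Appendix C.

Let $q=\lceil\beta\rceil-1$. Fix $\binom{q+d}{d}$ disjoint balls in $(0,1)^d$ with the following property. For any choice of one point in each ball, interpolation by polynomials of degree at most $q$ is uniquely solvable, and the Lagrange polynomials are uniformly bounded in $C^1([0,1]^d)$. Small balls around a unisolvent set have this property by continuity.

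* **Step 1 (Pilot fit).** Set aside $n$ generated observations. Partition $[0,1]^d$ into cells of side $H$, where $2(h\vee A_0n^{-1/d})\le H\le4(h\vee A_0n^{-1/d})$. Call a cell *good* if each of its rescaled balls contains a pilot covariate. On a good cell, let $\hat g$ interpolate the first pilot observation in each ball.

* **Step 2 (Random labels).** Draw independent fair signs $t_1,\dots,t_n$. Let $(Y_i,X_i)$ be the next unused real observation if $t_i=1$, and the next unused generated observation otherwise. Write $i\sim j$ if $i\ne j$ and $X_i,X_j$ lie in the same good cell. For such pairs, put
$$r_{ij}=|X_i-X_j|,\qquad D_{ij}=\{Y_i-\hat g(X_i)\}-\{Y_j-\hat g(X_j)\}.$$

* **Step 3 (Comparison of pairs).** Define
$$K(r)=\frac{\mathbb I\{r\le h\}}{\nu(r)^4},\qquad m=(s/\rho)^4,\qquad\lambda(r)=\rho\,(m+n^2r^d)^{1/2}.$$
Reject $H_0$ if
$$T:=-\sum_{i<j,\ i\sim j}t_it_jK(r_{ij})D_{ij}^2>A\sqrt J,\quad\text{or if}\quad|D_{ij}|>A\lambda(r_{ij})\text{ for some }i\sim j.\tag{5}$$

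The statistic $T$ detects differences spread over the cube. The second criterion detects differences concentrated on a small set.

## 4 Theoretical properties

**Definition 1 (Hölder class).** The class $\mathcal H^\beta(M)$ consists of functions on $[0,1]^d$ whose derivatives of order at most $q$ are bounded by $M$, and whose derivatives of order $q$ are $(\beta-q)$-Hölder with constant $M$.

**Assumption 1.** Model (2) holds with $d\ge2$, $\beta\ge1$ and $g_1,g_2\in\mathcal H^\beta(M)$. The covariate $X_2$ has an unknown density with values in $[c_1,c_2]$, where $0<c_1<1<c_2$.

Let $\mathcal P_0$ be the part of this model with $\delta=0$, and $\mathcal P_1(\varepsilon)$ the part with $\|\delta\|_2\ge\varepsilon$. Fix $\alpha\in(0,1/2)$. The *minimax separation* of an experiment is the infimum of those $\varepsilon$ for which some test, possibly randomized, has both error probabilities at most $\alpha$ uniformly over $\mathcal P_0$ and $\mathcal P_1(\varepsilon)$.

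### 4.1 The minimax rate with data splitting

**Theorem 4.1 (Lower bound for every two-sample test).** Suppose that Assumption 1 holds. For each $\eta\in(0,1)$, there are $c>0$ and priors on $\mathcal P_0$ and $\mathcal P_1(c\rho)$ under which the laws of the split data are within total variation distance $\eta$. Both priors have uniform covariates.

**Theorem 4.2 (Matching upper bound).** Suppose that Assumption 1 holds. There are constants $A_0,A,B$ such that the test (5) has both error probabilities at most $\alpha$ over $\mathcal P_0$ and $\mathcal P_1(B\rho)$.

Taking $\eta<1-2\alpha$ shows that the minimax separation of the split experiment is of order $\rho$, as given in (4).

### 4.2 The loss relative to shared covariates

The next benchmark is a routine extension of the classical one-sample rates to all noise levels.

**Theorem 4.3 (Rate with shared covariates).** Under Assumption 1, the minimax separation of the shared experiment is of order
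$$\rho_{\rm sh}=n^{-\beta/d-1/2}\vee\min\big\{\sigma n^{-1/4},\ (\sigma^2/n)^{2\beta/(4\beta+d)}\big\}.$$
No test based on $\mathbb D_2$ has a faster rate, even if $g_1$ is known.

**Corollary 4.1 (When splitting is harmless).** Let $d\ge3$, and allow $\sigma$ to depend on $n$. Then $\rho/\rho_{\rm sh}$ is bounded if and only if $\sigma\gtrsim n^{1/4-\beta/d}$. For fixed $\sigma>0$, this means $d\le4\beta$.

For example, with $d=100$, $\beta=2$ and $\sigma=1$, the two rates are $n^{-1/27}$ and $n^{-1/4}$. Without noise, their ratio is at least of order $n^{1/4}$ for every $d\ge5$, however large $\beta$ is.

The loss does not depend on unbounded responses. In the class $\mathcal H_{M,\beta,c_1,c_2}$ of Zheng et al. (2025), the conditional and marginal densities are defined on unit cubes, are $\beta$-Hölder with constant $M$, and take values in $[c_1,c_2]$. Separation there is measured by $\|f_{1,Y|X}-f_{2,Y|X}\|_2$.

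**Corollary 4.2 (An example with bounded densities).** Let $d\ge2$, $\beta\ge1$ and $M>1$, and let the response be scalar. There is a subclass of $\mathcal H_{M,\beta,c_1,c_2}$ on which the following hold for every generator with $\tau\to0$.

1. Every test based on the split data needs separation at least $cn^{-2\beta/(4\beta+d)}$.
2. Separation $Cn^{-1/4}$ suffices for a test based on shared covariates.

Zheng et al. (2025) suggest e-values as a way to remove the randomness of the split. For bounded e-values, averaging cannot improve the rate.

**Corollary 4.3 (Repeated splitting).** Let $E\in[0,\bar E]$ be a statistic of the split data with expectation at most one on $\mathcal P_0$. Average it over any fixed number of random splits and generator draws, and reject if the average is at least $1/\alpha$. With $\eta$ and $c$ as in Theorem 4.1, the worst-case power over $\mathcal P_1(c\rho)$ is at most $\alpha(1+\bar E\eta)$, whatever the number of splits.

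## 5 Discussion

A large source sample determines $g_1$ accurately, but the split passes this information to the test only at covariates where no real response is observed. Our results measure the resulting loss. They are consistent with worst-case optimality over a full class of smooth conditional densities, because the gain from shared covariates uses the location structure in (2). They also concern worst-case alternatives, and do not predict low power against the constant shifts simulated by Zheng et al. (2025).

Two questions remain open. (1) We do not determine the rate for $d=1$, where the argument for Lemma B.3 fails. (2) The test (5) depends on $\beta$ and $\sigma$, and we have not studied the cost of adapting to them.

## Appendix A Auxiliary results

**Lemma A.1.** Formula (4) holds. Moreover:

* (a) $\rho\ge(s^2/n)^{2\beta/(4\beta+d)}$ and $m\gtrsim1$, so that $\rho\lesssim s$;
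* (b) $\nu(h)+n^{-\beta/d}\lesssim\sqrt n\,\rho$;
* (c) $\nu(r)\lesssim\lambda(r)$ for all $r\ge0$.

*Proof.* Put $h_1=\sigma_1/\kappa$, so that $h_1^{4\beta+d-4}n^2=\kappa^4$. With $h=h_1x$ and $s=\sigma_1y$, equation (3) becomes
$$F(x):=x^{4\beta}\int_0^x\frac{u^{d-1}}{(y+u)^4}\,du=1.$$
Since $F(ax)\ge a^{4\beta}F(x)$ for $a\ge1$, it suffices to find $x$ with $F(x)\asymp1$.

For $x\le y$, the integral is of order $x^d/y^4$. For $x\ge y$, it is of order $x^{d-4}$, $\log(ex/y)$ or $y^{d-4}$, according as $d\ge5$, $d=4$ or $d\le3$. If $y\ge1$, take $x=y^{4/(4\beta+d)}$. If $y\le1$, take respectively $x=1$, $x=\log^{-1/(4\beta)}(e/y)$ or $x=y^{(4-d)/(4\beta)}$. This gives (4). In particular, $h\to0$ uniformly in $\sigma$.

(a) The bound $J\le n^2h^d/s^4$ gives $h^{4\beta+d}\ge s^4/n^2$, which is the first claim. As $s\ge\sigma_0$ and $\beta\ge1$, it also gives $h\ge n^{-2/d}$. Since $\nu\le2s$ on $[0,n^{-2/d}]$, we get $m=s^4J\ge1/(16d)$.

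(b) Since $h\le1$, we have $\rho^4\ge s^4/n^2$. Formula (4), monotonicity in $\sigma$ and $d\ge2$ give $\rho\gtrsim n^{-\beta/d-1/2}$. Finally, $\kappa h\le n^{-\beta/d}\vee\rho$.

(c) Let $r_*=s/\kappa\ge n^{-2/d}$. We have $\lambda(r)^2\ge\rho^2m=s^2\sqrt m\gtrsim s^2$, which settles $r\le r_*$. Let $r>r_*$. If $d\ge4$, then
$$\lambda(r)^2\ge\rho^2(mn^2r^d)^{1/2}=s^2(n^2r^d)^{1/2}\ge s^2(r/r_*)^{d/2}\ge\kappa^2r^2.$$
If $d=2,3$, extending the integral in (3) to infinity gives $m\lesssim n^2r_*^d$. Hence $\lambda(r)^2\gtrsim\rho^2m(r/r_*)^d\gtrsim\kappa^2r^2$. ∎

**Lemma A.2.** If $\delta\in\mathcal H^\beta(2M)$ and $\varepsilon=\|\delta\|_2>0$, then $\|\nabla\delta\|_2\lesssim\varepsilon^{1-1/\beta}$ and $\|\delta\|_\infty\lesssim\varepsilon^{2\beta/(2\beta+d)}$.

*Proof.* These are standard interpolation inequalities. On a cube of side $w$, the remainder of the Taylor polynomial of degree $q$ is $O(w^\beta)$ and has Lipschitz constant $O(w^{\beta-1})$. Partition $[0,1]^d$ into such cubes. Equivalence of norms on polynomials gives
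$$\|\nabla\delta\|_2\lesssim\varepsilon/w+w^{\beta-1},\qquad\|\delta\|_\infty\lesssim w^{-d/2}\varepsilon+w^\beta.$$
Take $w\asymp\varepsilon^{1/\beta}$ and $w\asymp\varepsilon^{2/(2\beta+d)}$, respectively. ∎

**Lemma A.3.** Let $W_1,\dots,W_n$ be i.i.d., let $w\ge0$, and put $U=\sum_{i\ne j}w(W_i,W_j)$. With $\bar w(a,b)=w(a,b)+w(b,a)$,
$$\operatorname{Var}U\le\mathbb EU\,\Big\{\|\bar w\|_\infty+2n\sup_a\mathbb E\bar w(a,W_1)\Big\}.$$

*Proof.* Disjoint pairs are independent, so $\operatorname{Var}U\le\binom n2\mathbb E\bar w_{12}^2+n(n-1)(n-2)\mathbb E\bar w_{12}\bar w_{13}$. Bound one factor in each term, conditioning on $W_1$ in the second, and use $\mathbb EU=\binom n2\mathbb E\bar w_{12}$. ∎

## Appendix B Proof of Theorem 4.1

Let $d_H$ be the $L_2$ distance between square roots of densities. For random vectors, it refers to their laws. It dominates total variation, does not increase under a common randomized map, and its square is subadditive over products.

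Fix a nonzero smooth $\psi$ with $|\psi|\le1$ and compact support in $(0,1)^d$. Let $\psi_S$ be its rescaling to a cube $S$. A sum $a\sum_S\pm\psi_S$ over disjoint cubes of side $w\le1$ lies in $\mathcal H^\beta(M/2)$ whenever $0\le a\le cw^\beta$. All covariates in this appendix are uniform.

**Lemma B.1.** For each $\eta\in(0,1)$, there are $c>0$ and a prior on $\mathcal P_1(c\rho_{\rm sh})$ with $g_1=0$, under which the law of $\mathbb D_2$ is within total variation distance $\eta$ of its law at $g_2=0$.

*Proof.* First take $g_2=cw^\beta\psi_S$ for one cube of side $w=(\eta/n_2)^{1/d}$. With probability at least $1-\eta$, no covariate falls in $S$. Also $\|g_2\|_2\asymp n^{-\beta/d-1/2}$.

Next let $\sigma>0$, and partition $[0,1]^d$ into cubes of side $w\asymp(\sigma^2/n)^{2/(4\beta+d)}$. Take $g_2=a\sum_S\theta_S\psi_S$, with independent fair signs $\theta_S$ and $a=c'\min\{\sigma n^{-1/4},w^\beta\}$. Then $\|g_2\|_2=a\|\psi\|_2$.

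The $\chi^2$ divergence of $\frac12N(v,I)+\frac12N(-v,I)$ from $N(0,I)$ is $\cosh(|v|^2)-1$. Their squared Hellinger distance is therefore at most $2|v|^4$. If $N_S$ counts the covariates in $S$, conditioning on the covariates gives
$$d_H^2\le2(a/\sigma)^4\sum_S\mathbb EN_S^2\lesssim(a/\sigma)^4(n+n^2w^d)\lesssim c'^4.$$
Choose $c'$ small, and use whichever construction has the larger separation. ∎

The next lemma shows that a shift with a random sign has only a second-order effect. Let $p_0$ be the density proportional to $(1-u^2)_+^8$.

**Lemma B.2.** Let $V$ have finitely many independent coordinates, each standard normal or with density $p_0$. Let $\theta$ be an independent fair sign. For every vector $w$,
$$d_H(V+\theta w,V)\le C\|w\|_{\ell_1}^2,$$
where $C$ does not depend on the dimension of $V$.

*Proof.* Let $\Phi$ and $\Psi$ be the square root and fourth root of the density of $V$. Let subscripts $\pm$ denote translation by $\pm w$. Put $a=(\Phi_++\Phi_-)/2$ and $b=(\Phi_+-\Phi_-)/2$. The density of $V+\theta w$ is $a^2+b^2$.

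Since $(\Psi_++\Psi_-)^2\le4a$, we have $b^2\le a(\Psi_+-\Psi_-)^2$. Hence $0\le\sqrt{a^2+b^2}-a\le(\Psi_+-\Psi_-)^2/2$. Taylor's formula and Minkowski's inequality give
$$d_H\le\|a-\Phi\|_2+\tfrac12\|\Psi_+-\Psi_-\|_4^2\le\tfrac12\|\partial_w^2\Phi\|_2+2\|\partial_w\Psi\|_4^2.$$
By the product form, all $\|\partial_j\partial_k\Phi\|_2$ and $\|\partial_j\Psi\|_4$ are bounded by an absolute constant. Expand the directional derivatives to conclude. ∎

For a polynomial $P(z)=\sum_\gamma a_\gamma z^\gamma$, put $\|P\|_*=\sum_\gamma2^{|\gamma|}|a_\gamma|$, where $|\gamma|$ is the total degree. This norm is submultiplicative.

**Lemma B.3 (Interpolation at random nodes).** Let $d\ge2$ and $k\ge1$. Fix $z_0\in[0,1]^d$, and let $z_1,\dots,z_k$ be independent and uniform on $[0,1]^d$. There is a function $\ell$ of these points, symmetric in $z_1,\dots,z_k$, with the following properties.

1. Almost surely, $0<\ell\le\min_j|z_j-z_0|/\sqrt d$.
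2. Almost surely, some $P$ of degree at most $k$ has $P(z_0)=1$, $P(z_j)=0$ for $j\ge1$, and $\|P\|_*\le1/\ell$.
3. $\mathbb P(\ell\le t)\le C_0^k\,k!\,t^d$ for all $t>0$, where $C_0$ depends only on $d$.

*Proof.* Put $u_j=z_j-z_0$, ordered so that $|u_1|\le\dots\le|u_k|$. Let $\vartheta$ be the angle between $u_1$ and $u_2$, and let $b=8\sqrt d$. Define $\ell=|u_1|/b$ if $k=1$, and otherwise
$$\ell=\frac{|u_1|}b\,\max\Big\{\sin\vartheta,\frac{|u_2|}b\Big\}\prod_{j\ge3}\frac{|u_j|}b.$$
Property 1 is immediate.

For $0<|u|\le\sqrt d$, let $P_u(z)=1-\langle z-z_0,u\rangle/|u|^2$. It equals one at $z_0$ and vanishes on the hyperplane through $z_0+u$ orthogonal to $u$. Also $\|P_u\|_*\le1+3\sqrt d/|u|\le b/(2|u|)$. Thus $\prod_jP_{u_j}$ interpolates as required, with norm at most $\prod_j(b/|u_j|)$.

Alternatively, let $u$ be the point closest to the origin on the line through $u_1$ and $u_2$. Then $P_u$ vanishes at both $z_0+u_1$ and $z_0+u_2$, and
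$$|u_1|\ge|u|=\frac{|u_1||u_2|\sin\vartheta}{|u_1-u_2|}\ge\frac{|u_1|\sin\vartheta}2.$$
So $P_{u_1}P_{u_2}$ can be replaced by one factor of norm at most $b/(|u_1|\sin\vartheta)$. The better of the two choices gives property 2.

Property 3 is clear for $k=1$. For $k\ge2$, there are $k(k-1)$ choices of the two nearest points. Drop the constraint $|u_1|\le|u_2|$ and integrate first over $u_1$, in polar coordinates. For $0<x\le1$,
$$\int_0^\pi\frac{\sin^{d-2}\vartheta}{(\sin\vartheta\vee x)^d}\,d\vartheta\le\int_0^\pi\frac{d\vartheta}{(\sin\vartheta\vee x)^2}\le\frac Cx.$$
Hence the set of $u_1$ with $\ell\le t$ has volume at most $Ct^d|u_2|^{-1}\prod_{j\ge3}(b/|u_j|)^d$. For each $j\ge3$, integration over $|u_2|\le|u_j|\le\sqrt d$ contributes $C\log(\sqrt d/|u_2|)$. Therefore
$$\mathbb P(\ell\le t)\le k(k-1)C^kt^d\int_0^{\sqrt d}r^{d-2}\log^{k-2}(\sqrt d/r)\,dr.$$
The integral equals $d^{(d-1)/2}(k-2)!/(d-1)^{k-1}$, which proves property 3. ∎

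**Proof of Theorem 4.1.** Let $1/H$ be the smallest integer with $C_0n_2H^d\le1/2$. Thus $H\asymp n^{-1/d}$ throughout this proof.

If $h>H/2$, then $\rho\gtrsim n^{-\beta/d}$. By (4), this forces $\sigma\gtrsim\sigma_2$ and $\rho\lesssim\rho_{\rm sh}$. Lemma B.1 then applies, because when $g_1=0$ the split data are a fixed randomized function of $\mathbb D_2$. Assume from now on that $h\le H/2$.

*Step 1: the priors.* Partition $[0,1]^d$ into cells $Q$ of side $H$, and let $z_Q$ rescale $Q$ to the unit cube. Fix a smooth $\chi$ with compact support in $(0,1)^d$ and $\chi=1$ on $[1/4,3/4]^d$. For $x\in Q$, set
$$G(x)=c_0H^\beta\chi(z_Q(x))\sum_{|\gamma|\le n_2}2^{-|\gamma|}\zeta_{Q,\gamma}\,z_Q(x)^\gamma,$$
where the $\zeta_{Q,\gamma}$ are independent with density $p_0$. We have $|\zeta_{Q,\gamma}|\le1$ and $\sum_\gamma2^{-|\gamma|}(1+|\gamma|)^{q+1}<\infty$. So $G\in\mathcal H^\beta(M/2)$ surely, for a small constant $c_0$.

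Divide each central cube $z_Q^{-1}([1/4,3/4]^d)$ into equal *fine cubes* $S$ of side in $[h/2,h]$. Put
$$u=a\sum_S\theta_S\psi_S,\qquad a=c'\rho,$$
with independent fair signs $\theta_S$ and a small constant $c'$. The two priors are
$$\text{null: }g_1=g_2=G+u;\qquad\text{alternative: }g_1=G-u,\quad g_2=G+u.$$
All these functions lie in $\mathcal H^\beta(M)$. Under the alternative, $\|\delta\|_2=2^{1-d/2}\|\psi\|_2\,c'\rho$.

*Step 2: only points sharing a fine cube matter.* Condition on all $n_2$ covariates. Let $t_i=1$ for real responses and $t_i=-1$ for generated ones. Under either prior, responses in different cells are independent.

In a cell $Q$ with $N_Q$ points, the response vectors under the two priors are
$$Z+\sum_S\theta_Sv_S\qquad\text{and}\qquad Z+\sum_S\theta_Sv_S',$$
where $Z_i=G(X_i)+\sigma\xi_i$, $v_{S,i}=a\psi_S(X_i)$ and $v'_{S,i}=t_iv_{S,i}$. Let $d_Q$ be their Hellinger distance.

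If $S$ contains at most one point, then $\theta_Sv_S$ and $\theta_Sv'_S$ have the same law. Replace the other summands one at a time. The triangle inequality and data processing give
$$d_Q\le\sum_{S\subset Q:\ N_S\ge2}\big\{d_H(Z+\theta_Sv_S,Z)+d_H(Z+\theta_Sv'_S,Z)\big\}.\tag{6}$$
Call an index *crowded* if its covariate shares a fine cube with another covariate.

*Step 3: absorbing the shifts.* For $X_i\in Q$, apply Lemma B.3 to $z_Q(X_i)$ and the other rescaled points of $Q$. This gives $\ell_i$ and $P_i$. Put $L_i=H\ell_i$, with $L_i=\infty$ if $X_i$ is alone in $Q$. By property 1, every crowded $i$ has $L_i\le h$.

The vector $Z$ is linear in $(\zeta,\xi)$. For a crowded $i$, there are two ways to add $v\in[-a,a]$ to $Z_i$ while leaving the other coordinates unchanged.

* If $\sigma>0$, shift $\xi_i$ by $v/\sigma$.
* Shift $\zeta$ so as to add $v\,(\chi P_i)\circ z_Q$ to $G$. This works because $\chi(z_Q(X_i))=1$. The shift has $\ell_1$ norm at most $|v|/(c_0H^\beta\ell_i)$.

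Since $H^{\beta-1}\asymp\kappa$, the smaller shift has $\ell_1$ norm at most $Cx_i$, where $x_i=a/(\sigma+\kappa L_i)$. By (6), data processing and Lemma B.2, $d_Q\le C(\sum_{i\text{ crowded in }Q}x_i)^2$. As also $d_Q^2\le2$,
$$d_Q^2\le CN_Q^4\sum_{i:X_i\in Q}F(L_i),\qquad F(r)=\mathbb I\{r\le h\}\min\Big\{1,\frac{a^4}{(\sigma+\kappa r)^4}\Big\}.\tag{7}$$

*Step 4: averaging over the design.* Given $X_i$, its cell $Q(i)$ contains exactly $k$ other points with probability at most $(n_2H^d)^k/k!$. These points are uniform in the cell. By property 3 and the choice of $H$,
$$\mathbb E\big[N_{Q(i)}^4\mathbb I\{L_i\le r\}\big]\le(r/H)^d\sum_{k\ge1}(k+1)^42^{-k}\le Cnr^d.$$
The function $F$ is nonincreasing. Integrating this bound over its level sets and summing (7) shows that the two mixture laws satisfy
$$d_H^2\le\mathbb E\sum_Qd_Q^2\le Cn^2\int_0^hF(r)r^{d-1}\,dr.$$

Fix $\omega\in(0,1)$. The range $r\le\omega n^{-2/d}$ contributes at most $C\omega^d$. On the remaining range, $\kappa r\ge\omega\sigma_0$, so $\nu(r)\le2(\sigma+\kappa r)/\omega$. Using $\rho^4J=1$, we obtain
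$$d_H^2\le C(\omega^d+\omega^{-4}a^4J)=C(\omega^d+\omega^{-4}c'^4).$$
Choose $\omega$, and then $c'$, so that this is at most $\eta^2$. ∎

## Appendix C Proof of Theorem 4.2

We choose $A_0$, $A$ and $B$ in this order. Let $\mathcal G$ be the union of the good cells, and let $\varepsilon=\|\delta\|_2$. A cell fails to be good with probability at most $C\exp(-cA_0^d)$. Choose $A_0$ to make this at most $\alpha/8$. By Markov's inequality,
$$\int_{\mathcal G}\delta^2\ge\varepsilon^2/2\quad\text{with probability at least }1-\alpha/4.\tag{8}$$

The triples $(Y_i,X_i,t_i)$ are i.i.d. and independent of the pilot sample. With $I_i=\mathbb I\{t_i=1\}$, we can write
$$D_{ij}=N_{ij}+I_i\delta(X_i)-I_j\delta(X_j).$$
Here $N_{ij}=-N_{ji}$, and the labels are independent of the covariates and the $N_{ij}$ jointly.

Given the pilot and main covariates, $N_{ij}=b_{ij}+\sigma Z_{ij}$, where $Z_{ij}$ is centered Gaussian with bounded variance. The term $b_{ij}$ is the increment of the noiseless interpolation error of $g_1$. Interpolation reproduces the Taylor polynomial, so $|b_{ij}|\le CH^{\beta-1}r_{ij}$. This is at most $C\kappa r_{ij}$ if $h\le n^{-1/d}$, and at most $Ch^\beta\le Cs$ otherwise. Thus
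$$|b_{ij}|\le C\nu(r_{ij}),\qquad\mathbb E(N_{ij}^4\mid\text{covariates})\le C\nu(r_{ij})^4.\tag{9}$$

Write $K_{ij}=\mathbb I\{i\sim j\}K(r_{ij})$ and $a_{ij}=K_{ij}N_{ij}\delta(X_i)$. Expanding the square gives $T=T_0+T_1+T_+-T_-$, where
$$T_0=-\sum_{i<j}t_it_jK_{ij}N_{ij}^2,\qquad T_1=-\sum_{i\ne j}(t_j+t_it_j)a_{ij},$$
$$T_+=\sum_{i\ne j}I_i(1-I_j)K_{ij}\delta(X_i)^2,\qquad T_-=\sum_{i<j}I_iI_jK_{ij}\{\delta(X_i)-\delta(X_j)\}^2.$$

*Step 1: the level.* Let $\mathcal E$ be the event that $|T_0|\le A\sqrt J$ and $|N_{ij}|\le A\lambda(r_{ij})$ for all $i\sim j$. Orthogonality of the products $t_it_j$ and (9) give $\mathbb ET_0^2\le CJ$.

For large $A$, Lemma A.1(c) gives $|b_{ij}|\le A\lambda(r_{ij})/2$. Chebyshev's inequality and a union bound with fourth moments then yield
$$\mathbb P(\mathcal E^c)\le\frac C{A^2}+\frac{Cn^2\sigma^4}{A^4\rho^4}\int_0^\infty\frac{r^{d-1}\,dr}{(m+n^2r^d)^2}\le\frac C{A^2}+\frac{C\sigma^4}{A^4\rho^4m}.$$
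Since $\rho^4m=s^4\ge\sigma^4$, we can fix $A$ so that $\mathbb P(\mathcal E^c)\le\alpha/4$ under both hypotheses. Under $H_0$, the test accepts on $\mathcal E$.

*Step 2: the remainder terms.* Now let $\varepsilon\ge B\rho$ with $B\ge1$, and put $\gamma=B^{-d/(2\beta+d)}\ge1/B$. Lemmas A.1(b) and A.2 give
$$\|\delta\|_\infty^2\le C\gamma^2n\varepsilon^2,\qquad h\|\nabla\delta\|_2\le CB^{-1/\beta}\varepsilon.\tag{10}$$

Orthogonality in the labels gives $\mathbb ET_1^2\le3n^2\mathbb Ea_{12}^2+n^3\mathbb E|a_{13}a_{23}|$. By (9), and by the Cauchy–Schwarz and Young convolution inequalities for the second term,
$$n^2\mathbb Ea_{12}^2\le\frac{C\varepsilon^2J}{s^2},\qquad\mathbb E|a_{13}a_{23}|\le C\varepsilon^2\Big(\int_0^h\frac{r^{d-1}}{\nu(r)^3}\,dr\Big)^2\le\frac{C\varepsilon^2\nu(h)^2J^2}{n^4}.$$
By Lemma A.1(a) and (b),
$$\frac{\mathbb ET_1^2}{(\varepsilon^2J)^2}\le C\Big(\frac{\rho^4}{\varepsilon^2s^2}+\frac{\nu(h)^2}{n\varepsilon^2}\Big)\le\frac C{B^2}.\tag{11}$$

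Convexity of the cube gives $\int\{\delta(x+u)-\delta(x)\}^2dx\le|u|^2\|\nabla\delta\|_2^2$, where the integral is over $x$ with both points in the cube. Hence
$$\mathbb ET_-\le CJh^2\|\nabla\delta\|_2^2\le CB^{-2/\beta}\varepsilon^2J.\tag{12}$$

*Step 3: the signal.* Condition on a pilot sample satisfying (8), and let $\mathcal L=\{x:\delta(x)^2>\gamma m\varepsilon^2\}$. At least one of two cases occurs. In both we use the fact that, for $x$ in a cell and $r\le H/2$, an orthant of the ball of radius $r$ around $x$ lies in the cell.

*Case 1: $\int_{\mathcal G\setminus\mathcal L}\delta^2\ge\varepsilon^2/4$.* Let $U\le T_+$ be the sum of the terms with $X_i\notin\mathcal L$. Then $\mathbb EU\ge c\varepsilon^2J$. Its kernel is at most $\gamma m\varepsilon^2/s^4=\gamma\varepsilon^2J$. By (10),
$$n\sup_a\mathbb E\bar w(a,W_1)\le C\|\delta\|_\infty^2J/n\le C\gamma^2\varepsilon^2J.$$
Lemma A.3 gives $T_+\ge c\varepsilon^2J/2$ with conditional probability at least $1-C\gamma$.

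By (11) and (12), the unconditional probability that $|T_1|+T_->c\varepsilon^2J/4$ tends to zero as $B\to\infty$. Outside these exceptional events and on $\mathcal E$,
$$T\ge c\varepsilon^2J/4-A\sqrt J\ge(cB^2/4-A)\sqrt J.$$
The test therefore rejects when $B$ is large.

*Case 2: $\int_{\mathcal G\cap\mathcal L}\delta^2\ge\varepsilon^2/4$.* For $x\in\mathcal L$, define $R(x)$ by
$$n^2R(x)^d=\frac{\delta(x)^2}{\gamma\varepsilon^2}>m.$$
By (10), $R(x)\le n^{-1/d}\le H/2$ for large $B$. Let $U$ count the ordered pairs $i\sim j$ with $t_i=1$, $t_j=-1$, $X_i\in\mathcal L$ and $r_{ij}\le R(X_i)$. Then
$$\mathbb EU\ge c\int_{\mathcal G\cap\mathcal L}n^2R(x)^d\,dx\ge\frac c{4\gamma}.$$
Every counted pair has $r_{ij}\le n^{-1/d}$, so Lemma A.3 gives $\operatorname{Var}U\le C\,\mathbb EU$. Such a pair thus exists with conditional probability at least $1-C\gamma$. For this pair,
$$\lambda(r_{ij})^2\le\frac{2\rho^2\delta(X_i)^2}{\gamma\varepsilon^2}\le\frac{2\delta(X_i)^2}B.$$
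On $\mathcal E$, it follows that $|D_{ij}|\ge(\sqrt{B/2}-A)\lambda(r_{ij})$. The test rejects once $B>8A^2$.

In total, the type II error is at most $\alpha/2$ plus a term tending to zero as $B\to\infty$, uniformly in $n$, $\sigma$ and the distribution. A large constant $B$ completes the proof. ∎

## Appendix D Proofs of Theorem 4.3 and the corollaries

**Proof of Theorem 4.3.** The lower bound is Lemma B.1. For the upper bound, note that for $\sigma>0$,
$$\frac{(\sigma^2/n)^{2\beta/(4\beta+d)}}{\sigma n^{-1/4}}=(\sigma_2/\sigma)^{d/(4\beta+d)}.\tag{13}$$
If $\sigma\ge\sigma_2$, then $\rho\asymp\rho_{\rm sh}$. Theorem 4.2 applies, because the shared data contain the split data.

If $\sigma<\sigma_2$, then $\rho_{\rm sh}=\sigma n^{-1/4}\vee n^{-\beta/d-1/2}$. Reject when
$$W:=\sum_{i=1}^{n_2}(Y_{2,i}-\tilde Y_{2,i})^2>2\sigma^2\big(n_2+\sqrt{2n_2/\alpha}\big).$$
Let $S=\sum_i\delta(X_{2,i})^2$. Given the covariates, $W$ has mean $2\sigma^2n_2+S$ and variance $8\sigma^4n_2+8\sigma^2S$. Chebyshev's inequality gives the level.

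Let $\varepsilon=\|\delta\|_2\ge B\rho_{\rm sh}$. The first bound in (10) still holds, and $\operatorname{Var}S\le\|\delta\|_\infty^2\mathbb ES$. With probability at least $1-C\gamma^2$, therefore, $S\ge cn\varepsilon^2\ge cB^2\sigma^2\sqrt n$. Chebyshev's inequality now gives the power for large $B$. If $\sigma=0$, the test rejects exactly when $S>0$, and the same conclusions hold. ∎

**Proof of Corollary 4.1.** If $\sigma\gtrsim\sigma_2$, use (4) and (13). Otherwise $\sigma/\sigma_2\to0$ along a subsequence. Along it, Lemma A.1(a) and (13) give $\sigma n^{-1/4}=o(\rho)$. For $d\ge3$, formula (4) also gives $n^{-\beta/d-1/2}=o(\rho)$. ∎

**Proof of Corollary 4.2.** For $b>0$, the density of $b\xi\bmod1$ is
$$\varphi_b(y)=\sum_{j\in\mathbb Z}e^{-2\pi^2b^2j^2}e^{2\pi\mathrm ijy}.$$
Take uniform covariates and $f_{k,Y|X}(y|x)=\varphi_b(y-bg_k(x))$, with $g_k\in\mathcal H^\beta(1/(4b))$. As $b\to\infty$, the function $\varphi_b-1$ and each of its derivatives tend uniformly to zero. So these distributions lie in $\mathcal H_{M,\beta,c_1,c_2}$ for a fixed large $b$. Since $|b\delta|\le1/2$, Parseval's identity gives $\|f_{1,Y|X}-f_{2,Y|X}\|_2\asymp\|\delta\|_2$.

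These data arise from (2) with $\sigma=1$ under the map $Y\mapsto bY\bmod1$. Theorem 4.1 and data processing give part 1 for the oracle generator.

For part 2, use the average of $\cos\{2\pi(Y_{2,i}-\tilde Y_{2,i})\}$. Its variance is at most $1/n_2$, and its mean is
$$e^{-4\pi^2b^2}\int\cos\{2\pi b\delta(x)\}\,dx\le e^{-4\pi^2b^2}\big(1-8b^2\|\delta\|_2^2\big),$$
with equality under $H_0$. Reject when the average falls below its null mean by more than $\sqrt{2/(\alpha n_2)}$. Both errors are at most $\alpha/2$ once $\|\delta\|_2\ge Cn^{-1/4}$. Section 2.2 transfers both parts to a learned generator. ∎

**Proof of Corollary 4.3.** Each repetition has the same marginal law as a single split. Under the alternative prior of Theorem 4.1, each copy of $E$ therefore has mean at most $1+\bar E\eta$. So does the average, and Markov's inequality gives the claim. ∎

## References

Dobriban, E., Mukherjee, R., Robins, J. M., and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. Preprint; cited from memory.

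Gao, H., Huang, L., Yang, Y., and Shao, X. (2026). Testing equality of conditional distributions via generative models. arXiv:2606.06930.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*, 18.

Hu, X. and Lei, J. (2024). A two-sample conditional distribution test using conformal prediction and weighted rank sum. *Journal of the American Statistical Association*, 119.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jin, Z., Zhang, Y., Yang, Y., and Shao, X. (2026). Testing conditional distribution equality using generative models. arXiv:2610.20447.

Lee, S., Cha, S., and Kim, I. (2024). General frameworks for conditional two-sample testing. arXiv:2410.16636.

Neumeyer, N. and Dette, H. (2003). Nonparametric comparison of regression curves: an empirical process approach. *Annals of Statistics*, 31.

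Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48.

Zheng, S., Wang, T., Lan, M., and Lin, Y. (2025). A conditional distribution equality testing framework using deep generative learning. arXiv:2509.17729.
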